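# A Logarithm Law for Support Changes: Implicit Midpoint Gradient Descent in Normal-Form Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Xue and Bailey introduced implicit midpoint gradient descent (IMGD) for unconstrained bilinear zero-sum games. In a normal-form game, the inverse that it uses changes whenever the support of play changes. We ask how often that happens. The iterates need not converge, so the theory of active-set identification does not apply.

For almost every game and almost every learning rate, we prove that every orbit changes support $O(\log T\,(\log\log T)^3)$ times in $T$ rounds. Unless the equilibrium is pure, some orbit changes support $\Omega(\log T)$ times. In every game, a polylogarithmic bound holds for almost every learning rate. Some learning rates must be excluded: in matching pennies, a dense set of them permits $T^{1-o(1)}$ changes along a sequence of horizons. We also prove the near-logarithmic bound for projected alternating gradient descent with small steps, in generic games with a fully mixed equilibrium. There, an orbit that touches the boundary once typically returns to it infinitely often.

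## 1 Introduction

Zero-sum games are the basic model of pure competition, and learning rules for them are often analyzed first without constraints. The usual justification is that play eventually settles on the support of an equilibrium, after which the game is effectively unconstrained.

For convergent methods, this justification is a theorem. Douglas–Rachford splitting identifies the active constraints in finite time under a nondegeneracy condition [8], and the primal-dual hybrid gradient method identifies the nondegenerate variables of a linear program [9]. The proofs use the fact that the iterates enter a small neighborhood of a solution.

Energy-conserving methods need never enter such a neighborhood, and much less is known about them. Holding and Lestas [5] showed that the limiting trajectories of continuous-time projected saddle-point dynamics solve linear equations on a face. For projected alternating gradient descent (AGD), Nan, Das Gupta, Iyengar and Kroer [11, 12] obtained $O(1/T)$ ergodic convergence by proving that the projection residuals are summable. In an experiment with rock–paper–scissors, they observed a phase of collisions with the boundary, followed by a phase with no further contact [11, Section 5.1]. These results neither bound the number of collisions nor show that the collisions stop.

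The number matters for the IMGD rule of Xue and Bailey [14]. Without constraints, IMGD preserves the distance to every equilibrium at every learning rate, at the cost of one matrix inverse. Xue and Bailey note that on the simplex this inverse depends on the current support, and they suggest letting another algorithm find the support first [14, Section 6.2]. This leads to our question: *if IMGD is simply left to run, how many times does its support change?*

### 1.1 Our Contributions

We show that the worst-case answer is $(\log T)^{1+o(1)}$, for almost every game without a pure equilibrium and almost every learning rate. We also treat arbitrary games, exceptional learning rates and AGD. Table 1 summarizes the results.

| Method | Setting | Behavior of the support over $T$ rounds |
|---|---|---|
| Convergent splitting methods | Nondegenerate problems | Identified in finite time [8, 9] |
| Projected AGD | Small learning rate | Summable projection residuals [11, 12] |
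| **IMGD** | Every game, a.e. learning rate | **$(\log T)^{O(1)}$ changes** (Theorem 1) |
| **IMGD** | A.e. game, a.e. learning rate | **$O(\log T(\log\log T)^3)$ changes; $\Omega(\log T)$ on some orbit if the equilibrium is not pure** (Theorem 2) |
| **IMGD** | Matching pennies, a dense set of learning rates in $(0,1)$ | **$T^{1-o(1)}$ changes in the worst case, for infinitely many $T$** (Theorem 3) |
| **Projected AGD** | A.e. fully mixed game, a.e. small learning rate | **$O(\log T(\log\log T)^3)$ contacts; typically none or infinitely many** (Theorem 4) |

*Table 1: Support changes under learning dynamics. New results are in bold.*

The proofs view IMGD in a frame that rotates with the unconstrained dynamics. In this frame, IMGD resembles the reflection method of Motzkin and Schoenberg [10], applied to infinitely many linear inequalities in quasi-periodic order. We borrow two of their observations: reflections never increase the distance to a feasible point, and reflections through a common point preserve the distance to it. Results of Bernik, Kleinbock and Margulis [1] then limit the number of shallow collisions that can precede a deep one.

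### 1.2 Outline of Paper

Section 2 defines the game and the update rule. Section 3 describes the geometry of a support change. Section 4 counts support changes for IMGD, and Section 5 treats AGD. Section 6 discusses consequences and limitations. The appendices prove two supporting lemmas.

## 2 Preliminaries

### 2.1 Normal-Form Zero-Sum Games

Let $X=\Delta_{k_1}\times\Delta_{k_2}\subset\mathbb R^k$, where $k=k_1+k_2$. For a profile $x=(x_{(1)},x_{(2)})$, player 1 maximizes and player 2 minimizes $x_{(1)}^\top Ax_{(2)}$. An index $i\in\{1,\dots,k\}$ denotes a pure strategy of either player. Set
$$G=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix},\qquad B=\begin{pmatrix}\mathbf 1&0\\0&\mathbf 1\end{pmatrix}\in\mathbb R^{k\times2}.$$

By the Goldman–Tucker theorem [4], there is a Nash equilibrium $x^*$ against which every pure strategy outside its support $S$ earns strictly less than the equilibrium payoff. We fix such an $x^*$ and call this shortfall the *deficit* of the strategy. Let
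$$W=\{z: B^\top z=0,\ z_i=0\text{ for } i\notin S\},$$
and let $P$ be the orthogonal projection onto $W$. The matrix $\tilde G=PGP$ is skew-symmetric, and we denote its upper right block by $\tilde A$. Its distinct nonzero eigenvalues are $\pm\mathrm i\omega_j$, with $0<\omega_1<\dots<\omega_\ell$. Let $V_j$ be the corresponding real invariant subspaces and $P_j$ the orthogonal projections onto them.

We write $|a|_{\mathbb T}$ for the distance from $a$ to $\mathbb Z$. A *box* in $\mathbb T^\ell=\mathbb R^\ell/\mathbb Z^\ell$ is a product of closed arcs. Horizons satisfy $T\ge3$.

### 2.2 IMGD on the Simplex

We apply the implicit midpoint rule, with learning rate $\eta=2h$, to the projected gradient flow $\dot x\in Gx-\mathcal N_X(x)$, where $\mathcal N_X$ is the normal cone. This gives
$$m^t=\operatorname{proj}_X(x^t+hGm^t),\qquad x^{t+1}=2m^t-x^t.\tag{IMGD}$$
The midpoint $m^t\in X$ is the profile played, and $x^t\in\mathbb R^k$ is the internal state. The midpoint exists and is unique because $I-hG$ is strongly monotone. In operator terminology, the update is a reflected resolvent [3]. Without constraints, it is the rule of [14].

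Ergodic convergence holds at every learning rate. For $y\in X$,
$$\|x^{t+1}-y\|^2-\|x^t-y\|^2=4\langle m^t-x^t,m^t-y\rangle\le-2\eta\langle Gm^t,y\rangle .$$
Hence the average of $m^0,\dots,m^{T-1}$ has duality gap at most $\max_{y\in X}\|x^0-y\|^2/(2\eta T)$.

The optimality conditions for one step are
$$m=x+hGm+s-B\lambda,\qquad B^\top m=\mathbf 1,\tag{1}$$
together with $m,s\ge0$ and $\langle m,s\rangle=0$. Once the support of $m$ is known, this is a linear system whose matrix depends on that support. We study
$$N(T)=\#\{0\le t<T:\operatorname{supp}m^{t+1}\ne\operatorname{supp}m^t\}.$$

Unless stated otherwise, the positive constants $c,C$ depend only on $A$, $\eta$ and a bound $R\ge\|x^0-x^*\|$. They may change from line to line.

## 3 The Geometry of Support Changes

### 3.1 IMGD in a Rotating Frame

We regroup the variables in (1). Put $(p_i,q_i)=(m_i,s_i)$ for $i\in S$, and $(p_i,q_i)=(s_i,m_i)$ for $i\notin S$. At $x^*$ we have $p>0$ and $q=0$.

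A round is *regular* if $q^t=0$. It is a *contact* if some $p_i^t=0$. Every irregular round is a contact, and every round that is not a contact has support $S$.

**Proposition 1.** *There are numbers $\gamma_i>0$, vectors $a_i$, a matrix $M$ with $M_{ii}=\|a_i\|^2$, and an orthogonal matrix $\Phi$ with the following properties. Put*
$$u^t=\Phi^{-t}(x^t-x^*),\qquad g_i^t(v)=\gamma_i+\langle a_i,\Phi^tv\rangle .$$
*Then IMGD is equivalent to*
$$p^t=g^t(u^t)+Mq^t,\quad p^t,q^t\ge0,\quad\langle p^t,q^t\rangle=0,\quad u^{t+1}=u^t+2\sum_iq_i^t\,\Phi^{-t}a_i.\tag{2}$$
*The map $x^t\mapsto x^{t+1}$ is nonexpansive, and for every $v\in\mathbb R^k$,*
$$\|u^{t+1}-v\|^2=\|u^t-v\|^2-4\langle q^t,g^t(v)\rangle.\tag{3}$$

*Proof.* Ignore the sign and complementarity conditions. Regard (1) as a square linear system for $(p,\lambda)$, given $z=x-x^*$ and $q$. A solution of the homogeneous system has $m\in W$ and $s=0$ on $S$. Taking the inner product with $m$ gives $m=0$, and then $s=B\lambda$ forces $\lambda=0$. The system is therefore uniquely solvable, and we can write
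$$p_i=\gamma_i+\langle a_i,z\rangle+(Mq)_i,\qquad f:=2m-x-x^*=\Phi z+Fq .$$
Here $\gamma_i=x_i^*$ on $S$, and $\gamma_i$ is $h$ times the deficit off $S$.

For any two solutions of (1), skew-symmetry of $G$ gives
$$\|f-f'\|^2-\|z-z'\|^2=4\langle m-m',(m-x)-(m'-x')\rangle=4\langle p-p',q-q'\rangle.\tag{4}$$
Take $(z',q')=(0,0)$ and compare the quadratic forms in $(z,q)$. This shows that $\Phi$ is orthogonal, that $Fq=2\Phi\sum_iq_ia_i$, and that $M_{ii}=\|a_i\|^2$. So (2) holds.

For two actual steps, the right side of (4) equals $-4\langle p,q'\rangle-4\langle p',q\rangle\le0$. Finally, taking $(z',q')=(\Phi^tv,0)$ in (4) gives (3). ∎

These objects are explicit. When $q=0$, applying $P$ to (1) gives $m-x^*=\Gamma z$, where $\Gamma=(I-h\tilde G)^{-1}P$. Thus $\Phi=2\Gamma-I$ equals $-I$ on $W^\perp$ and is the unconstrained IMGD matrix on $W$. As in [14, Section 4], it rotates $V_j$ through the angle $2\pi\theta_j$, where
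$$\theta_j=\tfrac1\pi\arctan(\eta\omega_j/2).$$

For $i\notin S$, let $d_i\in W^\perp$ be $e_i$ minus the uniform distribution on the same player's part of $S$. Pairing (1) with $d_i$ gives the second of the formulas
$$\langle a_i,z\rangle=\langle e_i,\Gamma z\rangle\quad(i\in S),\qquad\langle a_i,z\rangle=-\langle d_i,z+hG\Gamma z\rangle\quad(i\notin S).\tag{5}$$

Let $\underline\gamma=\min_i\gamma_i$, $Q(t,t')=\sum_{t\le\tau<t'}\|q^\tau\|_1$, and $Q_t=Q(t,\infty)$. Setting $v=0$ in (3) gives $\|u^t\|\le R$ and
$$4\underline\gamma\,Q(t,t')\le\|u^t\|^2-\|u^{t'}\|^2\le2R\|u^t-u^{t'}\|.\tag{6}$$
By (2), there is a constant $L$ such that, for $t\le t'$,
$$\|u^{t'}-u^t\|\le LQ(t,t'),\qquad|p_i^{t'}-g_i^{t'}(u^t)|\le LQ(t,t'+1).\tag{7}$$
In particular, $Q_0\le C$ and $u^t$ has a limit $u^\infty$.

### 3.2 Walls and Epochs

Since $\Phi$ has the eigenvalue $-1$, we separate even and odd rounds. A *wall* $w$ consists of a strategy $i$ and a parity. It is *used* in round $t$ if $t$ has that parity and $q_i^t>0$. For $t$ of that parity, the rotation structure of $\Phi$ gives
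$$g_i^t(v)=\mu_w(v)+\psi_{i,v}(t\theta),\qquad\psi_{i,v}(\varphi)=\sum_{j=1}^\ell r_{ij}(v)\bigl(1-\cos2\pi(\varphi_j-\beta_{ij}(v))\bigr).\tag{8}$$
Here $r_{ij}(v)$ is the amplitude of the sinusoid $t\mapsto\langle a_i,\Phi^tP_jv\rangle$, which is a seminorm of $v$. The function $\mu_w$ is an affine function minus $\sum_jr_{ij}$. It is therefore concave, and $\mu_w(0)=\gamma_i$.

For a set $I$ of walls, define the *overshoot*
$$\delta_I(v)=\max\Bigl\{0,\ \max_{w\in I}\bigl(-\mu_w(v)\bigr)\Bigr\}.$$
We write $\delta(v)$ when $I$ consists of all $2k$ walls.

Suppose that only walls in $I$ are used during $[\tau,t_*)$, where $t_*\le\infty$. If $\delta=\delta_I(u^\tau)>0$, the *epoch* starting at $\tau$ is the interval $[\tau,\tau')$, where $\tau'\le t_*$ is the least integer with $Q(\tau,\tau')\ge\delta/(2L)$. If there is no such integer, the epoch is all of $[\tau,t_*)$ and is called *incomplete*.

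**Lemma 1.** *In this setting, for every learning rate:*

*(a) $Q(\tau,t_*)\le(R/\underline\gamma)^2\,\delta_I(u^\tau)$. This also holds when the overshoot is zero.*

*(b) A complete epoch satisfies $Q(\tau',t_*)\le(1-c)\,Q(\tau,t_*)$.*

*(c) Let the wall $w\in I$, with strategy $i$, attain the overshoot $\delta$. Let $t$ be a round of the epoch, other than its last, with the parity of $w$. Then $\psi_{i,u^\tau}(t\theta)>\delta/2$. If $w$ is used in round $t$, then also $\psi_{i,u^\tau}(t\theta)<2\delta$.*

*Proof.* Put $\epsilon=\delta/(\underline\gamma+\delta)$ and $v=(1-\epsilon)u^\tau$. By concavity, $\mu_w(v)\ge\epsilon\underline\gamma-(1-\epsilon)\delta=0$ for all $w\in I$. By (3) and (8), the distance to $v$ does not increase during $[\tau,t_*)$. Hence $\|u^{t_*}-u^\tau\|\le2\epsilon R$, and (6) gives (a).

Part (b) follows from (a) and the definition of an epoch.

For (c), (7) and (8) give $|p_i^t+\delta-\psi_{i,u^\tau}(t\theta)|<\delta/2$. We always have $p_i^t\ge0$, with equality when $w$ is used. ∎

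### 3.3 Admissible Learning Rates

Lemma 1 reduces the problem to the distribution of the points $t\theta$ on the torus. The next lemma collects what we need. It is proved in Appendix A.

**Lemma 2.** *Let $\theta_1,\dots,\theta_\ell$ be analytic functions of $\eta$ on an open interval, with $1,\theta_1,\dots,\theta_\ell$ linearly independent over $\mathbb R$. Almost every $\eta$ has the following properties.*

*(D1) $|t\theta_j|_{\mathbb T}\ge ct^{-2}$ for all $j$ and all integers $t\ge1$.*

*(D2) For every box $E$ and every $n\le T$,*
$$\bigl|\#\{0\le t<n:2t\theta\in E\}-n|E|\bigr|\le D(T):=C\log^{2\ell+2}T.$$

*(D3) Fix a nonempty $J\subseteq\{1,\dots,\ell\}$ and an integer $K\ge2$. Let $H_n$ be the least $H$ such that $\{2t\theta:0\le t<H\}$ meets every box with sides $2^{-n}$ in the directions $J$ and $1/K$ in the others. Then $Y_n=2^{-n|J|}H_n$ satisfies $\sum_{n\le n'}Y_n=O(n'\log^3n')$.*

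*(D4) The continued fraction denominators $b_n$ of $\theta_1$ satisfy $b_n\le C^n$.*

We call such $\eta$ *admissible*. When $\ell=0$, every $\eta$ is admissible. The lemma applies to IMGD because the derivatives $\theta_j'$ are rational functions with distinct poles. Translates of boxes are boxes, so (D2) and (D3) apply to any run of consecutive integers of one parity.

**Lemma 3.** *Let $\eta$ be admissible and $\delta>0$. Let $\psi$ have the form in (8), with amplitudes $r_j\ge0$. Put $\epsilon_j=\min\{1,\sqrt{\delta/r_j}\}$.*

*(a) The set $\{\psi\le\delta/2\}$ contains a box with sides $c\epsilon_j$.*

*(b) Suppose that $\psi(t\theta)>\delta/2$ for $n\le T$ consecutive integers $t$ of one parity. Then $n\le CD(T)/\prod_j\epsilon_j$, and at most $CD(T)$ of these integers satisfy $\psi(t\theta)\le2\delta$.*

*Proof.* We have $8|a|_{\mathbb T}^2\le1-\cos2\pi a\le2\pi^2|a|_{\mathbb T}^2$. This gives (a), and it shows that $\{\psi\le2\delta\}$ lies in a box with sides $\epsilon_j$.

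In (b), the smaller box is never visited, so (D2) gives $nc^\ell\prod_j\epsilon_j\le D(T)$. By (D2) again, the larger box is visited at most $n\prod_j\epsilon_j+D(T)$ times. ∎

## 4 Counting Support Changes

Our first theorem makes no assumption on the game.

**Theorem 1.** *For every game and every admissible learning rate, every orbit with $\|x^0-x^*\|\le R$ satisfies*
$$N(T)\le C(\log T)^{(2k+1)(2\ell+3)}.$$
*If $\ell\ge1$, there is also an orbit $y^t$ of unconstrained IMGD on $x^*+W$ such that*
$$\|m^T-y^T\|\le C\bigl(T^{-1}\log^{2\ell+2}T\bigr)^{2/\ell}.$$

For typical games, the exponent of $\log T$ drops to $1+o(1)$. Put $\alpha_{ij}=\|P_ja_i\|$. We call a game *generic* if the following hold for every $\eta$.

- **(G1)** Each $V_j$ is a plane, and $W=V_1\oplus\dots\oplus V_\ell$.
- **(G2)** All $\alpha_{ij}$ are positive.
- **(G3)** If $\ell\ge1$, the $k$ ratios $\gamma_i/\alpha_{i1}$ are distinct.

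**Lemma 4.** *Lebesgue almost every payoff matrix is generic.*

The proof is in Appendix B.

**Theorem 2.** *Let the game be generic and the learning rate admissible.*

*(a) Every orbit satisfies $N(T)=O(\log T(\log\log T)^3)$, with a constant that may depend on the orbit.*

*(b) If $x^*$ is not pure, some orbit satisfies $N(T)\ge c\log T$ for all large $T$. If $\eta\omega_1<2$, this orbit can be started in $X$.*

The restriction on the learning rate cannot be removed from Theorem 1.

**Theorem 3.** *Let $A=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$, and let $N^*(T)$ be the maximum of $N(T)$ over $x^0\in X$. If $0<\eta<1$ and $\frac1\pi\arctan\eta$ is a Liouville number, then*
$$\limsup_{T\to\infty}\frac{\log N^*(T)}{\log T}=1.$$

Section 4.1 proves Theorem 1. Sections 4.2 and 4.3 prove Theorem 2, and Section 4.4 proves Theorem 3.

### 4.1 Arbitrary Games

In a degenerate game, a collision with one wall may start a long series of smaller collisions with others. We therefore use induction on the number of walls.

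*Proof of Theorem 1.* Consider all orbits with $\|x^0-x^*\|\le R$. Let $K_r$ be the largest number of irregular rounds in an interval of length at most $T$ during which at most $r$ walls are used. Then $K_0=0$. We claim that
$$K_r+1\le CD(T)\log T\,(K_{r-1}+1).\tag{9}$$

Fix such an interval $[t_0,t_*)$, and let $I$ be the set of walls used in it. Divide it into successive epochs starting at $t_0=\tau_0<\tau_1<\cdots$, and stop when no irregular round remains. Lemma 1(a) ensures that each of these epochs starts with positive overshoot.

**Step 1: one epoch.** By Lemmas 1(c) and 3, the wall attaining the overshoot is used at most $CD(T)$ times in the epoch. Between these uses, at most $r-1$ walls are used. The epoch therefore has at most $CD(T)(K_{r-1}+1)$ irregular rounds.

**Step 2: the number of epochs.** Suppose that epoch $e$ is complete and that every wall in $I$ is used at least twice in $[\tau_e,t_*)$. We show that $e\le C\log T$.

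Put $v=u^{\tau_e}$ and $\varepsilon=Q(\tau_e,t_*)$. Fix $w\in I$, with strategy $i$. Completeness gives $\mu_w(v)\ge-2L\varepsilon$. At the two times when $w$ is used, (7) gives $|g_i^t(v)|\le L\varepsilon$. Hence $|\mu_w(v)|\le2L\varepsilon$, and $\psi_{i,v}(t\theta)\le3L\varepsilon$ at both times.

By (D1), for each $j$, one of the two phases $t\theta_j$ is at distance at least $cT^{-2}$ from $\beta_{ij}(v)$. Thus $r_{ij}(v)\le CT^4\varepsilon$. It follows that $|g_i^t(v)|\le CT^4\varepsilon$ for *every* $t$ with the parity of $w$.

Summing (3) over $[t_0,\tau_e)$ now gives
$$\|u^{t_0}-v\|^2\le CT^4\varepsilon\,Q(t_0,\tau_e).$$
By (6), $Q(t_0,\tau_e)\le C\|u^{t_0}-v\|$. Together these yield $Q(t_0,\tau_e)\le CT^4\varepsilon$. Lemma 1(b) then gives
$$0<Q(t_0,t_*)\le CT^4\varepsilon\le CT^4(1-c)^e\,Q(t_0,t_*),$$
so $e\le C\log T$.

After $O(\log T)$ epochs, the rest of the interval therefore has no irregular rounds, or is one incomplete epoch, or uses some wall of $I$ at most once. In the last case, it has at most $2K_{r-1}+1$ irregular rounds. This proves (9), and hence $K_{2k}\le C(\log T)^{2k(2\ell+3)}$.

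**Step 3: regular rounds.** During a run of regular rounds, $u^t$ is constant and $m_i^t=0$ off $S$. For $i\in S$, we have $m_i^t=\mu+\psi(t\theta)\ge0$. Here $\mu$ does not depend on the parity, because $a_i\in W$.

If $\mu>0$, this weight never vanishes. If $\mu=0$, it vanishes identically or at most once. If $\mu<0$, Lemma 3 with $\delta=-\mu$ shows that it vanishes at most $CD(T)$ times. Each run thus contains at most $CD(T)$ support changes, which proves the bound on $N(T)$.

**Step 4: the limiting orbit.** Put $y^t=x^*+\Phi^t\Gamma u^\infty$. The matrix $\Gamma$ commutes with $\Phi$, and $m^t-x^*-\Gamma\Phi^tu^t$ is a fixed linear function of $q^t$. Hence $\|m^T-y^T\|\le CQ_T$.

Suppose that $Q_T>0$. Cover $[0,T)$ by successive epochs, using all walls and $t_*=\infty$. By Lemmas 1 and 3, the epoch starting at $\tau$ contains at most $CD(T)Q_\tau^{-\ell/2}$ of these rounds. The values $Q_\tau$ decrease geometrically and are at least $Q_T$. Summing gives $T\le CD(T)Q_T^{-\ell/2}$, which is the stated rate. ∎

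### 4.2 Generic Games

In a generic game, $r_{ij}(v)=\alpha_{ij}\|P_jv\|$. Every wall then depends on the same phases, and induction is unnecessary.

*Proof of Theorem 2(a).* In this proof, constants may depend on the orbit. Put $v=u^\infty$ and $J=\{j:P_jv\ne0\}$. By (7),
$$|p_i^t-g_i^t(v)|\le CQ_t\to0.\tag{10}$$
Since $p^t\ge0$ and the points $t\theta$ of each parity are dense, $\mu_w(v)\ge0$ for every wall.

**Case 1: $J$ is empty.** Then $g_i^t(v)=\mu_w(v)$. By (10), eventually only walls with $\mu_w(v)=0$ are used. By (3), $\|u^t-v\|$ is eventually constant, and so it is eventually zero. From then on, all rounds are regular and $m^t=x^*+\Gamma\Phi^tv$ is constant.

**Case 2: $J$ is nonempty.** We bound the number of contacts. By (8) and (10), $p_i^t=0$ implies
$$|t\theta_j-\beta_{ij}(v)|_{\mathbb T}\le C\sqrt{Q_t}\qquad\text{for all }j\in J.\tag{11}$$

For $n\ge0$, consider the interval of rounds $\mathcal T_n=\{t:4^{-n-1}<Q_t\le4^{-n}\}$. Let $\tau\in\mathcal T_n$. Lemma 1(a) gives $\delta(u^\tau)\ge c4^{-n}$. Moreover, $r_{ij}(u^\tau)\le C$ for $j\in J$, while (7) gives $r_{ij}(u^\tau)\le C4^{-n}$ for $j\notin J$.

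By Lemma 3(a), the set $\{\psi_{i,u^\tau}\le\delta(u^\tau)/2\}$ contains a box with sides $2^{-n-n_0}$ in the directions $J$ and $1/K$ in the others. The integers $n_0$ and $K$ do not depend on $n$. Put $H=H_{n+n_0}$, as in (D3). By Lemma 1(c), the epoch starting at $\tau$ is complete within $2H+2$ rounds. By Lemma 1(b), a bounded number of epochs divides $Q_t$ by four. Thus $|\mathcal T_n|\le CH$.

Now let $E\subset\mathbb T^J$ be a cube of side $C2^{-n}$, and let $b$ be the number of integers $t\in[0,H)$ with $2t\theta_J\in E$. Let $E'$ be $E$ enlarged by $2^{-n}$ on each side. Every $\varphi\in\mathbb T^J$ is within $2^{-n}$, in each coordinate, of some $2t'\theta_J$ with $0\le t'<H$. Hence $E'+\varphi$ contains $2t\theta_J$ for at least $b$ integers $t\in[0,2H)$. Averaging over $\varphi$ gives
$$b\le2H|E'|\le CY_{n+n_0}.$$
This holds for every translate of $E$. Together with (11) and $|\mathcal T_n|\le CH$, it shows that $\mathcal T_n$ contains at most $CY_{n+n_0}$ contacts.

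Only finitely many rounds have $Q_t>1$. If $c$ is small enough, (11) and (D1) allow each strategy at most one contact among the rounds $t\le T$ with $Q_t\le cT^{-4}$. By (D3), the number of contacts up to time $T$ is therefore at most
$$C+C\sum_{n\le C\log T}Y_n=O(\log T(\log\log T)^3).$$
Every support change involves a contact, and each contact is involved in at most two changes. ∎

### 4.3 An Orbit Whose Support Never Settles

We choose a limiting orbit that is tangent to one constraint. We then construct the actual orbit backward from infinity.

*Proof of Theorem 2(b).* Since $x^*$ is not pure, (G1) gives $\ell\ge1$. Let $i$ minimize $\gamma_i/\alpha_{i1}$, and let $\varrho$ be the minimum. For $v\in V_1$ with $\|v\|=\varrho$,
$$g_i^t(v)=\gamma_i\bigl(1-\cos2\pi(t\theta_1-\beta)\bigr).$$
By (G3), $g_{i'}^t(v)\ge c$ for all $i'\ne i$. We can prescribe $\beta$ by rotating $v$.

**Choosing the phase.** Put $\epsilon_n=|b_n\theta_1|_{\mathbb T}$. We use the standard facts [7] that $b_{n+2}\ge2b_n$, that $\epsilon_{n+2}\le\epsilon_n/2$, and that $|t\theta_1|_{\mathbb T}\ge\epsilon_n$ for $0<t<b_{n+1}$. Define
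$$t_n=b_{12}+b_{24}+\dots+b_{12n},\qquad\beta=\lim_nt_n\theta_1\in\mathbb T.$$
Then $t_n\le b_{12n+2}$ and
$$0<|t_n\theta_1-\beta|_{\mathbb T}\le2\epsilon_{12n+12}\le\epsilon_{12n+2}/16.$$
Consequently, $|t\theta_1-\beta|_{\mathbb T}\ge15\,|t_n\theta_1-\beta|_{\mathbb T}$ for $0\le t<t_n$. Let $\sigma_t=g_i^t(v)/\|a_i\|$ be the distance from $v$ to the hyperplane $\{g_i^t=0\}$. We obtain
$$\sigma_t\ge10\,\sigma_{t_n}>0\qquad(0\le t<t_n).\tag{12}$$

**Building the orbit.** Let $\mathcal R_n$ be the reflection in $\{g_i^{t_n}=0\}$. It moves $v$ by $2\sigma_{t_n}$. Hence the limit
$$v^n=\lim_{n'\to\infty}\mathcal R_n\mathcal R_{n+1}\cdots\mathcal R_{n'}v$$
exists, and it satisfies $v^n=\mathcal R_nv^{n+1}$ and $\|v^n-v\|\le3\sigma_{t_n}$. By (12), $g_i^t(v^n)>0$ for $0\le t<t_n$. In particular, $g_i^{t_n}(v^{n+1})>0$, and so $g_i^{t_n}(v^n)<0$.

For large $n$, set $u^t=v^n$ when $t_{n-1}<t\le t_n$. Set $q^t=0$ when $t_{n-1}<t<t_n$, and
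$$q^{t_n}=-g_i^{t_n}(v^n)\,e_i/\|a_i\|^2.$$
Since $M_{ii}=\|a_i\|^2$, we get $p_i^{t_n}=0$. All other entries of the vectors $p^t$ are positive, because $v^n\to v$ and $q^{t_n}\to0$. The update in round $t_n$ is exactly $\mathcal R_n$.

Thus (2) holds, and $x^t=x^*+\Phi^tu^t$ is an orbit from some time on. Its support is $S\triangle\{i\}$ in the rounds $t_n$ and $S$ otherwise. By (D4), $t_n\le C^n$, which gives the lower bound.

**Starting in $X$.** Suppose that $h\omega_1<1$. The plane $V_1$ has one axis in each player's coordinates. By (5), the relative interior of the face with support $S$ contains an open square in $x^*+V_1$, centered at $x^*$, with half-side $\varrho/\sqrt{1+h^2\omega_1^2}>\varrho/\sqrt2$. This square contains an arc of the circle of radius $\varrho$. The points $x^*+\Phi^tv$ visit a closed subarc with bounded gaps in each parity.

The error $\Phi^t(u^t-v)$ tends to zero. It lies in $W$ if $i\in S$, and in $W+\mathbb Rd_i$ otherwise. In the second case, the coefficient of $d_i$ is negated in every regular round. Since $t_{n+1}-t_n\to\infty$, some $x^t$ lies in $X$. We start the orbit there. ∎

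### 4.4 Exceptional Learning Rates

Near a resonance, the orbit must lose its excess energy in very small pieces.

*Proof of Theorem 3.* Here $W=V_1$ is a plane and $\theta=\frac1\pi\arctan\eta$. For $u\in W$,
$$g_i^t(u)=\tfrac12\Bigl(1-\tfrac{\|u\|}{\varrho}\cos2\pi(t\theta-\beta_i(u))\Bigr),\qquad\varrho=\sqrt{(1+\eta^2)/2}<1.$$
The four phases $\beta_i(u)$ differ by quarter turns. The set $X-x^*$ is a square whose corners have norm $1$.

Fix $K\ge4$. Since $\theta$ is a Liouville number, there are arbitrarily large integers $b$ with $0<\epsilon:=|b\theta|_{\mathbb T}\le b^{-K}$. Put $\rho=c_0b^{-2}$, and consider initial states with $\|u^0\|=\varrho+2\rho$. A fixed positive fraction of them lie in $X$. For each $t$, the fraction with $\min_ig_i^t(u^0)\le0$ is $O(\sqrt{c_0}/b)$. For a small enough constant $c_0$, we can therefore choose $x^0\in X$ whose first $b$ rounds are regular.

Then $\|x^b-x^0\|\le2\pi\epsilon$. By nonexpansiveness, $\|x^{t+b}-x^t\|\le2\pi\epsilon$ for all $t$. So a block of $b$ rounds lowers $\|u^t\|$ by at most $2\pi\epsilon$, and it can do so only if it contains an irregular round.

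While $\|u^\tau\|\ge\varrho+\rho$, we have $\delta(u^\tau)\ge c\rho$. The set $\{\psi_{i,u^\tau}\le\delta(u^\tau)/2\}$ then contains an arc of length $c/b$. The multiples of $2b\theta$ move around the circle in steps of $2\epsilon$, so the phases of each parity enter this arc within $Cb/\epsilon$ rounds. By Lemma 1(c), the epoch starting at $\tau$ is complete by then. By (6), it lowers the norm by at least $c\rho$.

The norm has therefore dropped by $\rho$ at time $T=\lceil Cb/\epsilon\rceil$. This requires at least $c\rho/\epsilon\ge cT/b^3$ irregular rounds.

Finally, by (7) and Lemma 1(a), a contact in round $t$ requires $g_i^t(u^0)\le C\rho$ for some $i$. Then $t\theta$ is within $C/b$ of $\beta_1(u^0)+\frac14\mathbb Z$. Since $4\theta\notin\mathbb Z$, no two contacts are consecutive when $b$ is large. Every irregular round is thus followed by a support change, and
$$N^*(T)\ge cT/b^3\ge cT^{1-3/K}.$$
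Since $K$ is arbitrary, the theorem follows. ∎

## 5 Alternating Gradient Descent

The other energy-conserving method compared in [14] is AGD. Its projected form is
$$x_{(1)}^{t+1}=\operatorname{proj}_{\Delta_{k_1}}\bigl(x_{(1)}^t+\eta Ax_{(2)}^t\bigr),\qquad x_{(2)}^{t+1}=\operatorname{proj}_{\Delta_{k_2}}\bigl(x_{(2)}^t-\eta A^\top x_{(1)}^{t+1}\bigr).$$

**Theorem 4.** *Consider a generic game with a fully mixed equilibrium, and learning rates $0<\eta<\min_ix_i^*/(8\|A\|)$.*

*(a) For almost every such $\eta$, every AGD orbit in $X$ lies on the relative boundary of $X$ in only $O(\log T(\log\log T)^3)$ of its first $T$ rounds.*

*(b) Fix $x^0\in X$ at which neither player uses the equilibrium strategy. For all but countably many such $\eta$, the orbit meets the boundary either never or infinitely often.*

For example, from a pure initial profile and for almost every such $\eta$, the support changes infinitely often, at an at most near-logarithmic rate.

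*Proof.* Put $z^t=x^t-x^*\in W$ and $p^t=x^{t+1}$. The projections have multipliers $q^t\ge0$, with $\langle p^t,q^t\rangle=0$, such that
$$z^{t+1}-z^t=\eta\bigl(\tilde Az_{(2)}^t,\,-\tilde A^\top z_{(1)}^{t+1}\bigr)+Pq^t.\tag{13}$$
We use the modified energy $\|z\|_\eta^2=\|z\|^2+\eta\langle z_{(1)},\tilde Az_{(2)}\rangle$, as in [11]. It lies between $\frac12\|z\|^2$ and $\frac32\|z\|^2$. Pairing (13) with $z^t+z^{t+1}$ shows that every solution of (13) in $W$ satisfies
$$\|z^{t+1}\|_\eta^2-\|z^t\|_\eta^2=\langle q^t,z^t+z^{t+1}\rangle.\tag{14}$$

In this proof, $\Phi$ denotes the update (13) with $q^t=0$. In the norm $\|\cdot\|_\eta$, it rotates $V_j$ through $2\pi\theta_j$, where now $\theta_j=\frac1\pi\arcsin(\eta\omega_j/2)$. The derivatives $\theta_j'$ have distinct singularities, so Lemma 2 applies.

Put $u^t=\Phi^{-t}z^t$, $g^t(v)=x^*+\Phi^{t+1}v$, and $\underline\gamma=\min_ix_i^*$. Then (7) and (8) hold. By (G2), no $e_i$ is orthogonal to any $V_j$, so $r_{ij}(v)$ is comparable to $\|P_jv\|$.

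**(a)** For $v\in W$, the sequence $y^t=z^t-\Phi^tv$ also solves (13), and $\langle q^t,y^{t+1}\rangle=-\langle q^t,g^t(v)\rangle$. Write $y^t+y^{t+1}=2y^{t+1}-(y^{t+1}-y^t)$ in (14), and drop the term $-\|Pq^t\|^2$. This gives
$$\|y^{t+1}\|_\eta^2-\|y^t\|_\eta^2\le-2\langle q^t,g^t(v)\rangle+\eta\|A\|\,\|q^t\|_1\bigl(\|y^t\|+\|y^{t+1}\|\bigr).\tag{15}$$
Take $v=0$. Since $\|z^t\|\le2$ and $\|u^t\|_\eta\le\sqrt6$, we find that $Q_0<\infty$, that $u^t$ converges, and that
$$\underline\gamma\,Q_\tau\le\|u^\tau\|_\eta^2-\|u^\infty\|_\eta^2\le2\sqrt6\,\|u^\tau-u^\infty\|_\eta .$$

Next take $v=(1-\epsilon)u^\tau$, with $\epsilon=\delta(u^\tau)/(\underline\gamma+\delta(u^\tau))$. As in Lemma 1, $g^t(v)\ge0$ for all $t$. Then (15) gives $\|y^{t+1}\|_\eta-\|y^t\|_\eta\le\sqrt2\,\eta\|A\|\,\|q^t\|_1$. Hence
$$\|u^\tau-u^\infty\|_\eta\le2\sqrt6\,\epsilon+\sqrt2\,\eta\|A\|\,Q_\tau .$$
The last two displays give $\underline\gamma\,Q_\tau\le24\epsilon+7\eta\|A\|\,Q_\tau$. By the bound on $\eta$, it follows that $Q_\tau\le C\delta(u^\tau)$.

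This is Lemma 1(a) for the set of all walls and $t_*=\infty$, with a different constant. Parts (b) and (c) of that lemma follow as before. If $u^\infty=0$, the orbit converges to the interior point $x^*$ and has finitely many contacts. Otherwise, Case 2 in the proof of Theorem 2(a) applies. That argument uses only (7), (8), Lemmas 1–3, and the comparability of $r_{ij}(v)$ with $\|P_jv\|$.

**(b)** Discard the countably many $\eta$ for which $1,\theta_1,\dots,\theta_\ell$ are rationally dependent. Suppose that $t$ is the last round on the boundary, with $x_i^t=0$. Then $z^{t+\tau}=\Phi^\tau z^t$ for all $\tau\ge0$.

The weight $x_i^{t+\tau}$ is a constant plus one sinusoid for each $V_j$. It is nonnegative and vanishes at $\tau=0$. Since the phases are dense in $\mathbb T^\ell$, every sinusoid is at its minimum at $\tau=0$. Therefore the $i$th coordinate of $(\Phi-\Phi^{-1})P_jz^t$ vanishes for every $j$.

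The part of $V_j$ that belongs to the owner of strategy $i$ is a line, and this line is not orthogonal to $e_i$. So that player's entire block of $(\Phi-\Phi^{-1})z^t$ vanishes. The two blocks are
$$\eta\tilde A\bigl(2z_{(2)}^t+\eta\tilde A^\top z_{(1)}^t\bigr)\qquad\text{and}\qquad-\eta\tilde A^\top\bigl(2z_{(1)}^t+\eta\tilde Az_{(2)}^t\bigr).$$
By (G1), we conclude that
$$2z_{(2)}^t+\eta\tilde A^\top z_{(1)}^t=0\qquad\text{or}\qquad2z_{(1)}^t+\eta\tilde Az_{(2)}^t=0.\tag{16}$$

Fix $t$ and the supports of $x^1,\dots,x^t$. Each projection is then the orthogonal projection onto the affine hull of a fixed face, so $x^t$ is given by a polynomial in $\eta$. Evaluate this polynomial at $\eta=0$. If all of a player's faces were full, that player's block equals the initial strategy. Otherwise, it has a zero coordinate left by the last proper face. In both cases, it differs from the equilibrium strategy.

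Thus neither equation in (16) holds identically in $\eta$, and each has finitely many solutions. There are countably many choices of $t$ and of the supports, which proves (b). ∎

## 6 Discussion

### 6.1 Computational Costs

A regular round of IMGD needs only the inverse associated with $S$. At an admissible learning rate, all but polylogarithmically many of the first $T$ rounds are regular. The amortization argument of [14] therefore extends asymptotically to normal-form games, without a separate identification phase.

The overshoot also tells us when one inverse will suffice forever. It is invariant under $\Phi$ and can be computed from the decomposition of $\tilde G$. If $\delta(x^t-x^*)=0$, Lemma 1(a) shows that all later rounds are regular. If it is positive and $\eta$ is admissible, Lemma 1(c) shows that another irregular round will occur.

### 6.2 Limitations and Extensions

Our bounds concern growth in $T$. The constants depend on the game and on the arithmetic of $\eta$, and we do not claim that they are polynomial in $k$. A factor $(\log\log T)^3$ separates the two parts of Theorem 2.

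The lower bound for IMGD uses a specially chosen initial state. A projection leaves AGD on the boundary, whereas a reflection can move IMGD to a state with zero overshoot. We do not know whether IMGD makes only finitely many support changes from almost every initial state.

## 7 Conclusion

Energy-conserving learning need not identify the equilibrium support in finite time. In typical games and at typical learning rates, however, IMGD changes support at most $(\log T)^{1+o(1)}$ times, and the exponent is sharp unless the equilibrium is pure. For AGD with small steps in generic fully mixed games, the same sparsity makes an unending sequence of collisions look like a finite phase. These results give a quantitative sense in which the unconstrained game describes long-run play on the simplex.

## Appendix A. Proof of Lemma 2: Admissible Learning Rates

For $\nu\in\mathbb Z^\ell$, put $\Pi(\nu)=\prod_j\max\{1,|\nu_j|\}$. We use four published results. In the first two, $f$ is an analytic curve with $1,f_1,\dots,f_\ell$ linearly independent.

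- **(F1)** [1, Corollary 1.2(M)]. For almost every $\eta$, only finitely many $\nu\ne0$ satisfy $|\nu\cdot f(\eta)|_{\mathbb T}\le\Pi(\nu)^{-1}\log^{-\ell-1}(2\Pi(\nu))$.

- **(F2)** [1, Theorem 1.4]. Every parameter is interior to a compact interval $U$ with the following property. Let $\epsilon>0$ and $T_j\ge1$ satisfy $\epsilon'=\epsilon\prod_jT_j/\max_jT_j\le1$. Consider the $\eta\in U$ for which some $\nu\ne0$ has $|\nu\cdot f(\eta)|_{\mathbb T}<\epsilon$, $|\nu\cdot f'(\eta)|<1$, and $|\nu_j|<T_j$ for all $j$. This set has measure at most $C(\epsilon')^c$, with constants depending only on $f$ and $U$.

- **(F3)** The Erdős–Turán–Koksma inequality [2, Theorem 1.21]. For $n$ points $\varphi_t\in\mathbb T^\ell$ and any integer $T\ge1$, the number of points in a box $E$ differs from $n|E|$ by at most
$$C_\ell\Bigl(\frac nT+\sum_{0<\|\nu\|_\infty\le T}\frac1{\Pi(\nu)}\Bigl|\sum_te^{2\pi\mathrm i\,\nu\cdot\varphi_t}\Bigr|\Bigr).$$

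- **(F4)** The flatness theorem [6]. If a convex body in $\mathbb R^{\ell+1}$ contains no integer point, then some nonzero integer linear form varies by at most $C_\ell$ on it.

**(D1).** For all but countably many $\eta$, no $\nu\cdot\theta$ with $\nu\ne0$ is an integer. So (F1) gives, almost everywhere,
$$|\nu\cdot\theta|_{\mathbb T}\ge\frac c{\Pi(\nu)\log^{\ell+1}(2\Pi(\nu))}\qquad(\nu\ne0).\tag{17}$$
This implies (D1).

**(D2).** This is a standard computation; compare [13]. Apply (F3) to the points $2t\theta$. Each exponential sum is at most $1/|2\nu\cdot\theta|_{\mathbb T}$. Split the vectors $\nu$ into $O(\log^\ell T)$ groups according to the dyadic sizes of their coordinates.

In a group with $\Pi(\nu)\asymp\Pi_0$, (17) shows that the points $2\nu\cdot\theta$ are at distance at least $c/(\Pi_0\log^{\ell+1}T)$ from each other and from zero. Summing a harmonic series bounds the contribution of the group by $C\log^{\ell+2}T$. This proves (D2).

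**(D3).** There are countably many pairs $(J,K)$, so fix one. Work in an interval $U$ given by (F2) for $f=2\theta$. Here constants depend on $U$, $J$ and $K$, but not on $\eta$.

Suppose that $n$ is large and $Y_n>y\ge1$. Put $H=y2^{n|J|}/2$. For some box $E$ of the prescribed shape, lifted to $\mathbb R^\ell$, the body
$$\{(t,\xi):0\le t\le H,\ 2t\theta-\xi\in E\}$$
has no integer point. By (F4), some integer vector $(\nu_0,\nu)\ne0$ satisfies
$$H|\nu_0+2\nu\cdot\theta|+\sum_{j\in J}2^{-n}|\nu_j|+\sum_{j\notin J}|\nu_j|/K\le C.$$
Since $H$ is large, $\nu\ne0$. There are $O(2^{n|J|})$ candidates for $\nu$, and the function $F=2\nu\cdot\theta$ satisfies $|F(\eta)|_{\mathbb T}<\epsilon:=C2^{-n|J|}/y$.

By (F2), the set of $\eta$ where this happens with $|F'(\eta)|<1$ has measure at most $C2^{-cn}$.

For the other case, fix $\nu$. The nonzero members of a finite-dimensional space of analytic functions have a bounded number of zeros in $U$. Hence $U\cap\{|F'|\ge1\}$ splits into a bounded number of intervals on which $F'$ is monotone and has one sign. On each of them, the image of Lebesgue measure under $F$ has a monotone density bounded by $1$, and total mass at most $|U|$. The $\epsilon$-neighborhood of $\mathbb Z$ therefore has mass $O(\epsilon)$. Summing over $\nu$ gives
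$$|\{\eta\in U:Y_n>y\}|\le C/y+C2^{-cn}.$$

By the Borel–Cantelli lemma, almost every $\eta$ has $Y_n\le n^2$ for all large $n$. The same tail bound gives $\int_U\min\{Y_n,n^2\}\,d\eta\le C\log n$ for large $n$. Thus $\sum_{n\ge2}Y_n/(n\log^3n)$ converges almost everywhere, which implies (D3).

**(D4).** Almost every real number has this property [7, Theorem 31]. The nonconstant analytic function $\theta_1$ pulls null sets back to null sets. ∎

## Appendix B. Proof of Lemma 4: Generic Games

There are finitely many candidates for $S$. We fix one and show that the non-generic games with this support form a null set.

Let $A$ have independent standard Gaussian entries. Then $\tilde A$ is a standard Gaussian map between the two players' parts of $W$. Almost surely, it has full rank and simple nonzero singular values. Thus $V_j$ is spanned by $(\xi_j,0)$ and $(0,\zeta_j)$, where $\xi_j,\zeta_j$ are unit singular vectors. Each of these vectors is uniformly distributed up to sign.

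On $V_j$, the matrix $\Gamma$ is a rotation multiplied by $(1+h^2\omega_j^2)^{-1/2}$. For a strategy $i$ of player 1, (5) therefore gives
$$\sqrt{1+h^2\omega_j^2}\;\alpha_{ij}=\begin{cases}|\langle e_i,\xi_j\rangle|,&i\in S,\\ h\,|d_i^\top A\zeta_j|,&i\notin S.\end{cases}$$
Both expressions are almost surely nonzero. For the second, this is because row $i$ is independent of the rows in $S$. The same argument applies to player 2, so (G2) holds. Since $\gamma_i$ carries the same factor $h$ off $S$, the formula also shows that (G3) does not depend on $\eta$.

Now add a constant to each row and each column of $A$. This changes neither $\tilde G$ nor any $\alpha_{ij}$. On the affine hull of $X$, it adds an arbitrary vector $\hat c$ to $Gx$, modulo the range of $B$. An equilibrium with support $S$ must solve $P(Gx^*+\hat c)=0$ on the affine hull of its face.

If $\tilde G$ is singular on $W$, this equation is solvable only for a null set of $\hat c$. Otherwise (G1) holds. In that case, the weights on $S$ and the deficits off $S$ form an affine function of $\hat c$. This function maps onto the set of all vectors whose weights sum to one for each player. If $\ell\ge1$, each player has at least two strategies in $S$, so every equation $\gamma_i/\alpha_{i1}=\gamma_{i'}/\alpha_{i'1}$ with $i\ne i'$ defines a proper affine subset. Hence (G3) fails only for a null set of $\hat c$. Fubini's theorem completes the proof. ∎
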